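# A T-ALGEBRAIC LOWER BOUND FOR RANDOMIZED ALGORITHMS BASED ON NEWTON SYSTEMS OF BOUNDED CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(\sqrt r\log(1/\varepsilon))$ iteration bound for homogeneous cone programming of rank $r$ is shown to be optimal, among bounds independent of the dimension, for all $r\ge6$ and $\varepsilon\le1/16$. The lower bound holds for every algorithm, randomized or not, that learns the linear constraints only from exact solutions of positive definite Newton systems whose condition numbers are bounded by an arbitrary function of $r$ and $\varepsilon$. Barriers, neighborhoods, and step sizes are otherwise unrestricted. The hard problems are posed over explicit $T$-algebras of very large dimension.

**Key words.** homogeneous cone programming, $T$-algebra, oracle complexity, randomized algorithm

**AMS subject classifications.** 90C25, 90C51, 90C60

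## 1. Introduction

Chua [3] gave primal-dual algorithms that reduce the duality gap of a homogeneous cone program of rank $r$ by a factor $\varepsilon$ with $O(\sqrt r\log(1/\varepsilon))$ Newton systems, however large the dimension of the cone may be. No self-concordant barrier for the cone has a parameter below $r$ [7]. That fact limits one method of analysis. It leaves open whether a different algorithm could manage with fewer Newton systems.

The classical lower bounds for interior-point algorithms restrict the trajectory. Todd and Ye [14] obtained a cube-root bound for a class of long-step algorithms for linear programming. Deza, Nematollahi, and Terlaky [5] and Allamigeon, Gaubert, and Vandame [1] treat algorithms that stay near a central path, and Nesterov and Todd [11] treat algorithms that take short steps. Meanwhile, the square root of the standard barrier parameter has been beaten on structured problems [17]. It has also been beaten on problems with few variables, by algorithms that change the barrier and use random sketches [9, 13]. A lower bound should therefore allow both free movement and randomization.

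This paper proves such a bound. The algorithm knows the cone and starts from a perfectly centered pair. It may compute whatever it likes, but it sees the constraint subspace only through exact solutions of Newton systems of its choice. These systems must be positive definite, not necessarily symmetric, and their condition numbers must be bounded independently of the dimension. We show that for every $r\ge6$ and $\varepsilon\le 1/16$, on suitable cones of rank $r$ and sufficiently large dimension, every such randomized algorithm needs more than
$$\frac{\sqrt{r-5}}{8}\,\log\frac1{8\varepsilon}$$
systems. The short-step algorithm of [3] belongs to this class, so it is optimal in the class up to a constant factor. No relation between $r$ and $\varepsilon$ is assumed. We know of no earlier bound of this order for randomized algorithms on an explicitly given cone. The result makes no claim about linear or semidefinite programming, where the rank controls the dimension.

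The proof has an algebraic part and a probabilistic part. We first construct a $T$-algebra of rank $r$ that carries the rank-one matrices $aa^\top$ of a space of any dimension. In its cone we place a chain whose links join $a_ka_k^\top+b_kb_k^\top$ to $a_{k+1}a_{k+1}^\top-b_{k+1}b_{k+1}^\top$. Each difference determines the corresponding sum, but no fixed linear map recovers it. Hence a Newton direction has significant weight on only a few new links. An exact direction still carries faint traces of all the other links, and we hide these by perturbing the subspace with a Gaussian matrix.

Chains of hidden directions go back to Nemirovski and Yudin [10]; see [2] for second-order oracles. The use of likelihood ratios to bound what adaptive queries reveal about a spiked Gaussian matrix is taken from Simchowitz, El Alaoui, and Recht [12]. That work concerns matrix-vector products, as do the recent lower bounds [4, 6]. In a Newton system the vector being multiplied depends on the unknown matrix, and this calls for an additional argument. Building $T$-algebras from norm-preserving bilinear maps follows Vinberg [16].

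Section 2 recalls $T$-algebras and defines the class of algorithms. Section 3 constructs the cones and the problems. Section 4 bounds the information in a Newton direction and proves the main theorems.

## 2. Homogeneous cone programming

### 2.1. T-algebras

We follow the conventions of [3].

**Definition 1** ($T$-algebra). Let $\mathfrak A=\bigoplus_{i,j=1}^r\mathfrak A_{ij}$ be a real algebra with $\mathfrak A_{ij}\mathfrak A_{jl}\subseteq\mathfrak A_{il}$, and $\mathfrak A_{ij}\mathfrak A_{kl}=\{0\}$ for $j\ne k$. Let $*$ be an involutory antiautomorphism exchanging $\mathfrak A_{ij}$ and $\mathfrak A_{ji}$. Then $\mathfrak A$ is a *$T$-algebra of rank $r$* if the following hold for all $a,b,c\in\mathfrak A$:

- I. $\mathfrak A_{ii}$ is isomorphic to $\mathbb R$, with isomorphism $\rho_i$ and unit $e_i$.
- II. $e=\sum_ie_i$ is the unit of $\mathfrak A$.
- III. $\rho_i(a_{ij}b_{ji})=\rho_j(b_{ji}a_{ij})$.
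- IV. $a_{ij}(b_{jk}c_{ki})=(a_{ij}b_{jk})c_{ki}$.
- V. $\rho_i(a_{ij}a_{ij}^*)>0$ when $a_{ij}\ne0$.
- VI. The subalgebra $\mathfrak T=\bigoplus_{i\le j}\mathfrak A_{ij}$ is associative.
- VII. $a_{ij}(b_{jk}b_{lk}^*)=(a_{ij}b_{jk})b_{lk}^*$ when $i\le j\le k$ and $l\le k$.

Put $\operatorname{tr}a=\sum_i\rho_i(a_{ii})$, $\langle a,b\rangle=\operatorname{tr}(a^*b)$, $a_H=a+a^*$, and $\mathfrak H=\{a:a=a^*\}$. Axioms I–V give
$$\langle ab,c\rangle=\langle b,a^*c\rangle=\langle a,cb^*\rangle.\tag{2.1}$$

We use three facts from [3, section 2]. The elements $tt^*$, where $t\in\mathfrak T$ has nonnegative diagonal, form the closure of a homogeneous cone $\mathcal K\subset\mathfrak H$. The elements $t^*t$ form the closure of its dual $\mathcal K^\sharp$. Finally, $\|ab\|\le\|a\|\|b\|$. It follows that
$$\|x\|\le\operatorname{tr}x\ \text{ on }\operatorname{cl}\mathcal K\cup\operatorname{cl}\mathcal K^\sharp,\qquad e+b\in\operatorname{cl}\mathcal K\ \text{ if }b\in\mathfrak H,\ \|b\|\le1.\tag{2.2}$$

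### 2.2. Newton algorithms

For a subspace $\mathcal L\subseteq\mathfrak H$, consider the problem
$$\operatorname{val}(\mathcal L)=\min\{\operatorname{tr}x: x\in e+\mathcal L,\ x\in\operatorname{cl}\mathcal K\}.$$
Its dual minimizes $\operatorname{tr}s$ over $(e+\mathcal L^\perp)\cap\operatorname{cl}\mathcal K^\sharp$. Feasible pairs satisfy $\langle x,s\rangle=\operatorname{tr}x+\operatorname{tr}s-r$, and $(e,e)$ lies on the central path with duality gap $r$. An *$\varepsilon$-solution* is a feasible $x$ with $\operatorname{tr}x\le\operatorname{val}(\mathcal L)+\varepsilon r$.

**Definition 2** (Newton algorithm). A *$\kappa$-conditioned Newton system* is
$$\Delta_x\in\mathcal L,\qquad\Delta_s\in\mathcal L^\perp,\qquad M\Delta_x+\Delta_s=h,\tag{2.3}$$
where $h\in\mathfrak H$, and $M\neq0$ is a linear operator on $\mathfrak H$ with $\langle b,Mb\rangle\ge\|M\|\|b\|^2/\kappa$ for all $b$. A *$\kappa$-conditioned Newton algorithm* knows $\mathfrak A$ but not $\mathcal L$. It poses such systems one at a time, receives their exact solutions, and outputs a point of $\mathfrak H$. Its choices are arbitrary measurable functions of the earlier solutions and a random seed.

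System (2.3) has exactly one solution. The operator $M$ need not come from a barrier or an automorphism. For instance, $M=I$ gives orthogonal projection onto $\mathcal L$.

**Proposition 1.** *There is an absolute constant $C_0$ such that, for every $T$-algebra of rank $r$ and every $\varepsilon\le1/2$, a deterministic $C_0r^4\varepsilon^{-2}$-conditioned Newton algorithm finds an $\varepsilon$-solution with $O(\sqrt r\log(1/\varepsilon))$ systems.*

*Proof.* Run the short-step algorithm of [3, Theorem 3] from $(e,e)$ with both parameters equal to $1/50$. It reaches a gap of at most $\varepsilon r$ in the stated number of iterations. It remains to bound the conditioning.

Let $(x,s)$ be an iterate, with $s=ll^*$ and $\mu=\langle x,s\rangle/r\in[\varepsilon,1]$. In terms of the quadratic representation $\mathcal Q$ of [3], we have $\|\mathcal Q_{l^*}x-\mu e\|\le\mu/50$. The system [3, (3.2)] has the form (2.3) with $M=\mathcal Q_l\mathcal D^{-1}\mathcal Q_l^\top$, where $\|\mathcal D-\mu I\|\le\sqrt2\mu/50$ by the estimate in the proof of [3, Proposition 10]. Thus $\kappa=O(\|\mathcal Q_l\|^2\|\mathcal Q_{l^{-1}}\|^2)$ suffices.

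By [3, Proposition 7] and submultiplicativity, $\|\mathcal Q_l\|\le2\|l\|^2$, and likewise for $l^{-1}$. Now $\|l\|^2=\operatorname{tr}s\le2r$. Also $x-\frac\mu2l^{-*}l^{-1}\in\operatorname{cl}\mathcal K$ by (2.2), so $\|l^{-1}\|^2\le2\operatorname{tr}x/\mu\le4r/\varepsilon$. $\square$

## 3. A family of hard problems

### 3.1. The T-algebra

Let $E$ be a Euclidean space of dimension $D$. Let $F=\mathbb R\mathbf 1\oplus\Lambda^2E$ be the orthogonal sum, with $\|\mathbf 1\|=1$. By Lagrange's identity, the bilinear map
$$a\circ b=\langle a,b\rangle\mathbf 1+a\wedge b$$
satisfies $\|a\circ b\|=\|a\|\|b\|$. Set $\mathfrak A_{ii}=\mathbb R$ and
$$\mathfrak A_{ij}=E\otimes F^{\otimes(j-i-1)}\otimes E\qquad(1\le i<j\le r).$$
We say that the factors occupy the *sites* $i,i+1,\dots,j$. For $i<j<k$, the product $\mathfrak A_{ij}\times\mathfrak A_{jk}\to\mathfrak A_{ik}$ applies $\circ$ at the common site $j$:
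$$(p\otimes a)(b\otimes q)=p\otimes(a\circ b)\otimes q\qquad(a,b\in E).$$
Diagonal elements act as scalars. This defines an associative algebra $\mathfrak T$. Expanding $p$ and $q$ in orthonormal bases shows that
$$\|yz\|=\|y\|\|z\|\qquad(y\in\mathfrak A_{ij},\ z\in\mathfrak A_{jk},\ i\le j\le k).\tag{3.1}$$

Let $\mathfrak A_{ji}$ be an isometric copy of $\mathfrak A_{ij}$, and let $*$ exchange the two. Define a trilinear form $\psi$ on each $\mathfrak A_{ij}\times\mathfrak A_{jk}\times\mathfrak A_{ki}$ by two requirements. It equals $\langle ab,c^*\rangle$ when $i\le j\le k$. It is invariant under cyclic permutations and under $(a,b,c)\mapsto(c^*,b^*,a^*)$.

These requirements are consistent. Distinct indices can be sorted in exactly one way. If two indices agree, then one argument is a scalar, and every sorting gives this scalar times the pairing of the other two arguments.

The equation $\langle ab,c^*\rangle=\psi(a,b,c)$ now defines all remaining products. Call the resulting algebra $\mathfrak A(r,D)$.

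**Proposition 2.** *$\mathfrak A(r,D)$ is a $T$-algebra of rank $r$.*

*Proof.* The symmetries of $\psi$, together with its values when an argument is a scalar, show that $*$ is an antiautomorphism and that Axioms I–V hold. They also show that $\operatorname{tr}(a^*b)$ is the given inner product. Axiom VI was noted above.

For Axiom VII, let $a\in\mathfrak A_{ij}$, $b\in\mathfrak A_{jk}$, and $c\in\mathfrak A_{lk}$, with $c=b$ if $l=j$. The axiom is trivial if one of these is a scalar, so let $i<j<k$ and $l<k$. By (2.1), we must prove
$$\langle ab,yc\rangle=\langle bc^*,a^*y\rangle\qquad(y\in\mathfrak A_{il}).\tag{3.2}$$

*Case 1:* $l\le i$. The two sides equal $\langle y^*(ab),c\rangle$ and $\langle(y^*a)b,c\rangle$, which agree by Axiom VI.

*Case 2:* $l=j$. Both sides equal $\langle a,y\rangle\|b\|^2$, by polarizing (3.1).

*Case 3:* $l>i$ and $l\ne j$. Equation (3.2) is unchanged when $(a,b)$ and $(y,c)$ are exchanged, so assume $j<l$. Left multiplication by $a$ changes only the factor at site $j$, by a map that is the same on $\mathfrak A_{jl}$ and on $\mathfrak A_{jk}$. Its adjoint, left multiplication by $a^*$, therefore acts only on the sites $i,\dots,j$. Right multiplication by $c$ acts only on site $l$. Hence $a^*(yc)=(a^*y)c$, and pairing with $b$ gives (3.2). $\square$

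For $W\in E\otimes E$ and $i<j$, let $[W]_{ij}\in\mathfrak A_{ij}$ be obtained by inserting $\mathbf 1$ at every interior site. The property that we need from this algebra is
$$[a\otimes a]_{ij}[a\otimes a]_{jk}=[a\otimes a]_{ik}\qquad(\|a\|=1).\tag{3.3}$$
Such products remain quadratic in $a$, however many factors they have.

### 3.2. A primal-dual pair

Fix $r\ge6$ and an integer $n\ge1$, and put $m=r-2$. Define $\varphi>0$ by $\cosh\varphi=(m-1)/(m-3)$, and let
$$\tau_k=\frac{\sinh((n+1-k)\varphi)}{\sinh(n\varphi)},\qquad g=\frac{2m(m-2)}{(m-3)\sinh^2(n\varphi)},\qquad g_k=g+2m\tau_k^2$$
for $1\le k\le n+1$. The numbers $t_k=\tau_k-\tau_{k+1}$, $1\le k\le n$, are positive and sum to $1$. The identity
$$\sinh^2(\zeta+\varphi)+\sinh^2\zeta-2\cosh\varphi\,\sinh(\zeta+\varphi)\sinh\zeta=\sinh^2\varphi$$
yields the first of the equations
$$m(m-1)t_k^2=g_k+g_{k+1},\qquad2mt_k(\tau_k+\tau_{k+1})=g_k-g_{k+1},\tag{3.4}$$
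and the second is immediate.

Let $\lambda>0$ solve $g\lambda^2+(3m+2)\lambda=r$, and put $\gamma=g\lambda^2<r$. Either $\gamma\ge r/2$ or $\lambda\ge1/6$. Moreover $g\ge8m\exp(-2n\varphi)$, $m\ge2r/3$, and $\varphi\le2/\sqrt{r-5}$. In both cases,
$$\gamma\ge\frac r7\exp\Big(-\frac{4n}{\sqrt{r-5}}\Big).\tag{3.5}$$

Fix orthogonal subspaces $E_1,\dots,E_n$ of $E$, each of dimension $d=\lfloor D/n\rfloor\ge3$. Let $(a_k,b_k)$ be an orthonormal pair in $E_k$. For $1<i<r$, put
$$\omega_i^{kl}=[b_k\otimes b_k]_{1i}\,[a_l\otimes a_l]_{ir}.$$
This tensor has $b_k$ at site $1$, $b_k\wedge a_l$ at site $i$, $a_l$ at site $r$, and $\mathbf 1$ elsewhere. The tensors $\omega_i^{kl}$ are orthonormal. Define
$$\xi=e_r+\sum_{1<i<r}\Big(\sum_l\sqrt{t_l}\,[a_l\otimes a_l]_{ir}-\sum_{k\le l}\sqrt{t_kt_l}\,\omega_i^{kl}\Big),$$
$$\eta=e_1+\sum_{1<i<r}\Big(\sum_k\sqrt{t_k}\,[b_k\otimes b_k]_{1i}-\sum_{k>l}\sqrt{t_kt_l}\,\omega_i^{kl}\Big),$$
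and let
$$x=\lambda\,\xi\xi^*\in\operatorname{cl}\mathcal K,\qquad s=\lambda\,\eta^*\eta\in\operatorname{cl}\mathcal K^\sharp.$$

To describe these elements, we use three maps from $E\otimes E$ to $\mathfrak H$:
$$\mathcal I(W)=\sum_{1<i<j<r}([W]_{ij})_H,\quad\mathcal R(W)=\sum_{1<j<r}([W]_{1j})_H,\quad\mathcal C(W)=\sum_{1<i<r}([W]_{ir})_H.$$
Their ranges are mutually orthogonal, and they multiply inner products by $m(m-1)$, $2m$, and $2m$, respectively.

Let $\mathfrak M^+$ be the span of the elements $y_H$, where $y\in\mathfrak T$ is an elementary tensor with some interior factor in $\Lambda^2E$, first factor in $E_k$, and last factor in $E_l$, for some $k\le l$. Define $\mathfrak M^-$ in the same way with $k>l$. These two spaces do not depend on the pairs $(a_k,b_k)$. They are orthogonal to each other, to the diagonal, and to every $([W]_{ij})_H$.

**Lemma 1.** *Let $x_0,s_0$ be the diagonal parts of $x,s$. There are $x_+\in\mathfrak M^+$ and $s_-\in\mathfrak M^-$ such that*
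$$x=x_0+x_++\lambda\sum_k\Big((t_k\mathcal I+\sqrt{t_k}\,\mathcal C)(a_k\otimes a_k)-\sqrt{t_k}\,\tau_k\mathcal R(b_k\otimes b_k)\Big),$$
$$s=s_0+s_-+\lambda\sum_k\Big((t_k\mathcal I+\sqrt{t_k}\,\mathcal R)(b_k\otimes b_k)-\sqrt{t_k}\,\tau_{k+1}\mathcal C(a_k\otimes a_k)\Big).$$
*The diagonal parts do not depend on the pairs $(a_k,b_k)$, and*
$$r-\operatorname{tr}x-\operatorname{tr}s=\gamma,\qquad\langle x_0-e,s_0-e\rangle=\lambda^2g_1.\tag{3.6}$$

*Proof.* Let $z=[a_l\otimes a_l]_{jr}$ with $1<j<r$. By (3.1), $(yz)z^*=y$ for $y\in\mathfrak A_{ij}$, $i<j$. Right multiplication by $z^*$ annihilates a tensor whose factor at some site after $j$ is orthogonal to the corresponding factor of $z$. In particular, it annihilates the terms of $\xi$ that end in $a_{l'}$ with $l'\ne l$. By (3.3), $[a_l\otimes a_l]_{ir}z^*=[a_l\otimes a_l]_{ij}$ for $i<j$, and
$$\omega_i^{kl}z^*=\begin{cases}0&i>j,\\ [b_k\otimes b_k]_{1j}&i=j,\\ [b_k\otimes b_k]_{1i}[a_l\otimes a_l]_{ij}&i<j.\end{cases}$$
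When $k\le l$, the last case contributes only to $\mathfrak M^+$, as does the corner entry $x_{1r}=\lambda\xi_{1r}$. Summing, and using $\sum_{l\ge k}t_l=\tau_k$, gives the formula for $x$. The formula for $s$ follows from the same computation with left multiplication by $[b_k\otimes b_k]_{1j}^*$, using $\sum_{k>l}t_k=\tau_{l+1}$.

The diagonals are
$$x_0=\lambda\Big(m\sum_{k\le l}t_kt_l,\ 1,\dots,1\Big),\qquad s_0=\lambda\Big(1,\dots,1,\ m\sum_{k>l}t_kt_l\Big).$$
Hence $\operatorname{tr}x+\operatorname{tr}s=(3m+2)\lambda$ and $\langle x_0,s_0\rangle=2m\lambda^2$, which gives (3.6). $\square$

We now cut $x-e$ into links. Let $I_k\in E_k\otimes E_k$ be the identity tensor, and put
$$o_k=a_k\otimes a_k-b_k\otimes b_k,\qquad v_k=a_k\otimes a_k+b_k\otimes b_k-\tfrac2dI_k,$$
$$\Phi_k^\pm=\tfrac\lambda2\big(t_k\mathcal I+\sqrt{t_k}\,\mathcal C\mp\sqrt{t_k}\,\tau_k\mathcal R\big).$$
The *links* are
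$$f_0=x_0-e+\Phi_1^-o_1,\qquad f_j=\Phi_j^+v_j+\Phi_{j+1}^-o_{j+1}\quad(0<j<n),\qquad f_n=\Phi_n^+v_n.$$

**Lemma 2.** *As $D\to\infty$, uniformly in the pairs $(a_k,b_k)$,*
$$\Big\|x-e-x_+-\sum_jf_j\Big\|\to0,\qquad\langle f_j,s-e\rangle\to0\quad(j<n),\qquad\langle f_n,s-e\rangle\to\gamma.$$

*Proof.* Since $\|I_k/d\|=d^{-1/2}$, we may ignore that term in $v_k$. The first claim is then the formula for $x$ in Lemma 1. The formula for $s$ gives
$$\langle\Phi_k^\pm(a_k\otimes a_k\pm b_k\otimes b_k),\,s-e\rangle=\tfrac{\lambda^2}2\big(\pm m(m-1)t_k^2-2mt_k(\tau_k+\tau_{k+1})\big).$$
By (3.4), this equals $\lambda^2g_{k+1}$ for the upper sign and $-\lambda^2g_k$ for the lower sign. Together with (3.6), the two contributions to each $f_j$ with $j<n$ cancel. For $f_n$ there remains $\lambda^2g_{n+1}=\gamma$. $\square$

### 3.3. The random subspace

Let $\mathcal Y=\{([W]_{1r})_H:W\in E\otimes E\}$. Let $\mathcal Z$ be the sum of the diagonal and the ranges of $\mathcal I,\mathcal R,\mathcal C$. These spaces have dimensions $D^2$ and $3D^2+r$. The four spaces $\mathcal Y,\mathcal Z,\mathfrak M^+,\mathfrak M^-$ are mutually orthogonal, and every link lies in $\mathcal Z$.

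Choose the following independently:

- uniformly random orthonormal pairs $(a_k,b_k)$ in $E_k$;
- uniformly random unit vectors $u_0,\dots,u_n$ in $\mathcal Y$;
- a matrix $G:\mathcal Y\to\mathcal Z$ with independent standard Gaussian entries in orthonormal bases.

With $\Lambda=320(n+1)r/\gamma$ and $\sigma=\gamma/(384r^2)$, define
$$A=\Lambda\sum_{j=0}^nf_ju_j^\top+\frac\sigma DG,\qquad\mathcal L=\mathfrak M^+\oplus\{y+Ay:y\in\mathcal Y\}.\tag{3.7}$$

"With high probability" will mean with probability tending to $1$ as $D\to\infty$. The norm of a standard Gaussian $p\times q$ matrix has mean at most $\sqrt p+\sqrt q$ and variance at most $1$ (see [8] for the concentration). So $\|G\|\le3D$ with high probability.

**Proposition 3.** *With high probability, every feasible $\hat x$ with $\operatorname{tr}\hat x\le\operatorname{val}(\mathcal L)+7\gamma/8$ satisfies $\|\hat x\|\le2r$ and $\langle\hat x,u_n\rangle\ge1/(20\Lambda)$.*

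*Proof.* We first bound the optimal value. Put $y=\Lambda^{-1}\sum_ju_j$ and $x'=e+x_++y+Ay\in e+\mathcal L$. The products $\langle u_i,u_j\rangle$, $i\ne j$, tend to $0$ in probability. By Lemma 2, with high probability
$$\|x'-x\|\le\delta:=5(n+1)/\Lambda.$$
By (2.2), the point $(x'+\delta e)/(1+\delta)$ is feasible. Hence
$$\operatorname{val}(\mathcal L)\le\operatorname{tr}x+2\delta r=\operatorname{tr}x+\gamma/32.$$

Now let $\hat x$ be as stated. Since $\operatorname{val}(\mathcal L)\le r$, we have $\|\hat x\|\le\operatorname{tr}\hat x\le2r$. Let $\hat y$ be the projection of $\hat x$ onto $\mathcal Y$. The element $s-e$ has norm at most $2r$ and is orthogonal to $\mathfrak M^+\oplus\mathcal Y$. Lemma 2 therefore gives
$$\langle\hat x-e,s-e\rangle=\langle A\hat y,s-e\rangle\le\Lambda\gamma\langle\hat x,u_n\rangle+12\sigma r^2+o(1).$$
On the other hand, $\langle\hat x,s\rangle\ge0$ and (3.6) give
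$$\langle\hat x-e,s-e\rangle\ge\gamma+\operatorname{tr}x-\operatorname{tr}\hat x\ge\gamma-\tfrac78\gamma-\tfrac1{32}\gamma.$$
As $12\sigma r^2=\gamma/32$, we conclude that $\Lambda\langle\hat x,u_n\rangle\ge1/16-o(1)$. $\square$

## 4. Iteration complexity

Fix $r$, $\kappa$, and a number $N\ge1$ of Newton systems, and take $n=2N$. We let $D\to\infty$. Constants may depend on $r,\kappa,N$, but not on $D$.

We write $X=O_P(\delta_D)$ if $X/\delta_D$ is bounded in probability. Each such estimate below is uniform in the data on which we condition. Put
$$\theta_k=(a_k,b_k,u_{k-1})\quad(1\le k\le n),\qquad\theta_{n+1}=u_n.$$
The $\theta_k$ are independent, and the $j$th term $f_ju_j^\top$ of (3.7) depends only on $\theta_j$ and $\theta_{j+1}$.

### 4.1. Reduced systems

For a map $B$ between two orthogonal subspaces, extended by zero, write $\widehat B=B-B^\top$. Call an operator $H$ *tame* if $\|H\|\le1/c$ and $\langle b,Hb\rangle\ge c\|b\|^2$ for a constant $c>0$. Tameness is preserved by inversion, by compression to a subspace, and by adding a bounded skew operator. If $H$ is tame and $S$ is any skew operator, then $R=(H+S)^{-1}$ satisfies
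$$\|R\|\le1/c,\qquad\langle b,Rb\rangle\ge0\quad\text{for all }b.\tag{4.1}$$

**Definition 3** (reduced algorithm). Start with $\mathcal Y_0=\mathcal Y$ and $\mathcal Z_0=\mathcal Z$. Let $A_\nu:\mathcal Y_\nu\to\mathcal Z_\nu$ denote the compression of $A$. At step $\nu=0,1,\dots$, a *reduced algorithm* chooses a tame $H$ and a unit vector $h$ on $\mathcal Y_\nu\oplus\mathcal Z_\nu$, as functions of the earlier answers. It receives the solution of
$$(H+\widehat A_\nu)w=h,\qquad w=y+z,\quad y\in\mathcal Y_\nu,\ z\in\mathcal Z_\nu.\tag{4.2}$$
It then sets $\mathcal Y_{\nu+1}=\mathcal Y_\nu\cap y^\perp$ and $\mathcal Z_{\nu+1}=\mathcal Z_\nu\cap z^\perp$.

Since $A_\nu y-A_\nu^\top z=h-Hw$, the answer determines $A_\nu-A_{\nu+1}$. Thus $A-A_\nu$ is known at step $\nu$.

**Lemma 3.** *On the event $\|G\|\le3D$, a deterministic $\kappa$-conditioned Newton algorithm that poses $N$ systems is simulated by a reduced algorithm with $N$ steps.*

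*Proof.* After rescaling $M$, $h$, and $\Delta_s$, we may assume $\langle b,Mb\rangle\ge\|b\|^2$ and $\|M\|\le\kappa$. Let $\Pi$ be the orthogonal projector onto $\mathfrak M^+\oplus\mathcal Y$, and change variables to
$$p=\Pi\Delta_x+(I-\Pi)\Delta_s,\qquad q=(I-\Pi)\Delta_x+\Pi\Delta_s.$$
The conditions $\Delta_x\in\mathcal L$ and $\Delta_s\in\mathcal L^\perp$ become $q=\widehat Ap$.

This change preserves both $\langle\Delta_x,\Delta_s\rangle$ and $\|\Delta_x\|^2+\|\Delta_s\|^2$. On the subspace $M\Delta_x+\Delta_s=0$ we thus have
$$-\langle p,q\rangle\ge(\|p\|^2+\|q\|^2)/(1+\kappa^2).$$
By a dimension count, this subspace is the graph $q=-H_1p$ of a tame operator. So (2.3) becomes $(H_1+\widehat A)p=h_1$, with $H_1$ and $h_1$ known.

The operator $H_2=H_1+\widehat A-\widehat A_\nu$ is known, and it is tame because $\|A\|$ is bounded. Let $\Pi_\nu$ project onto $\mathcal Y_\nu\oplus\mathcal Z_\nu$, and let $H$ be the inverse of the compression of $H_2^{-1}$ to this space. Then $H$ is tame, and $w=\Pi_\nu p$ solves (4.2) with $h=H\Pi_\nu H_2^{-1}h_1$. From $w$ we recover $p=H_2^{-1}(h_1-h+Hw)$, and then $q=h_1-H_1p$.

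If $h\neq0$, normalize it. If $h=0$, the answer is already known, and the step uses $H=I$ and any unit vector. We do the same whenever the known operator $A-A_\nu$ exceeds the norm bound implied by $\|G\|\le3D$. $\square$

### 4.2. One Newton direction

In this subsection we condition on $\theta_1,\dots,\theta_k$ for some $k\ge0$. The remaining $\theta_j$ have their original distribution.

**Lemma 4.** *Let the operator $K$ and the vector $h$ be bounded and independent of $(\theta_j)_{j>k}$. For $j>k$ and every $i$, the quantities*
$$\langle f_j,h\rangle,\quad\langle u_j,h\rangle,\quad\langle f_j,Ku_i\rangle,\quad\langle u_j,Kf_i\rangle,\quad\langle u_j,Ku_i\rangle\ \ (i\ne j),\quad\langle f_j,Kf_i\rangle\ \ (|i-j|\ge2)$$
*are $O_P(D^{-1})$. If $|i-j|=1$, then $\langle f_j,Kf_i\rangle=O_P(D^{-1/2})$.*

*Proof.* The tensors $o_j$ and $v_j$ are bounded. They lie in the space of traceless symmetric tensors on $E_j$, which is irreducible under the orthogonal group, and their laws are invariant. By Schur's lemma, their second-moment operators have norm $O(D^{-2})$. The same is true of $u_j$. So the inner product of any of these vectors with an independent bounded vector is $O_P(D^{-1})$.

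This covers every term except those of the form $\langle v_l,K'o_l\rangle$ with $l>k$ and $K'$ bounded, which occur only when $|i-j|=1$. Such a term is a Lipschitz function of $(a_l,b_l)$. It changes sign when $a_l$ and $b_l$ are exchanged, so its mean is zero. A $1$-Lipschitz function of a uniformly random orthonormal pair in $\mathbb R^d$, $d\ge3$, has variance $O(1/d)$ [8]. $\square$

Now fix subspaces $\mathcal Y_\nu,\mathcal Z_\nu$ of codimension at most $N$, a tame $H$, and a unit vector $h$. For the rest of this subsection, $f_j$ and $u_j$ denote the projections of these vectors onto $\mathcal Z_\nu$ and $\mathcal Y_\nu$. Lemma 4 still applies, because the projectors can be absorbed into $K$ and $h$. Suppose that
$$A_\nu=B+\frac\sigma DG_\nu,\qquad B=\sum_{j=0}^nB_j,\qquad B_j=\Lambda f_ju_j^\top,\tag{4.3}$$
where $G_\nu$ is standard Gaussian and independent of all the $\theta_j$. Let $w=y+z$ solve (4.2), and put
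$$\alpha_j=\langle u_j,w\rangle,\qquad\beta_j=\langle f_j,w\rangle,\qquad c_j=|\alpha_j|+|\beta_j|,\qquad c_{n+1}=0.$$

**Lemma 5.** *We have $c_{k+1}=O_P(D^{-1/2})$. For $j\ge k+2$ and $K\in\{I,H\}$, both $\langle u_j,Kw\rangle$ and $\langle f_j,Kw\rangle$ are $O_P(D^{-1})$.*

*Proof.* The operator $R=(H+\frac\sigma D\widehat G_\nu+\sum_{i<k}\widehat B_i)^{-1}$ is independent of $(\theta_j)_{j>k}$ and satisfies (4.1). By (4.1) again, $w$ and all the $c_i$ are bounded. Equation (4.2) reads
$$w=Rh-\Lambda\sum_{i\ge k}(\alpha_iRf_i-\beta_iRu_i).$$
Let $j>k$ and $\delta_j=D^{-1}+D^{-1/2}(c_{j-1}+c_{j+1})$. Lemma 4 gives
$$\begin{aligned}\langle u_j,Kw\rangle&=\Lambda\beta_j\langle u_j,KRu_j\rangle+O_P(\delta_j),\\ \langle f_j,Kw\rangle&=-\Lambda\alpha_j\langle f_j,KRf_j\rangle+O_P(\delta_j).\end{aligned}\tag{4.4}$$
For $K=I$, this is a linear system for $(\alpha_j,\beta_j)$ with bounded coefficients. Its determinant is
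$$1+\Lambda^2\langle u_j,Ru_j\rangle\langle f_j,Rf_j\rangle\ge1.$$
Hence $c_j=O_P(\delta_j)$. This shows first that $c_j=O_P(D^{-1/2})$ for all $j>k$, and then that $\delta_j$ and $c_j$ are $O_P(D^{-1})$ for all $j\ge k+2$. Substituting in (4.4) completes the proof. $\square$

**Lemma 6.** *Almost surely $y\ne0$ and $z\ne0$. With high probability, $\|y\|$ and $\|z\|$ both exceed a positive constant.*

*Proof.* With high probability $\|A_\nu\|$ is bounded, and then $\|w\|\ge c'$ for a constant $c'>0$. Write $H$ and $h$ in blocks according to $\mathcal Y_\nu\oplus\mathcal Z_\nu$, and let $y_0=H_{11}^{-1}h_1$. The two block rows of (4.2) give
$$\|y-y_0\|\le C\|z\|,\qquad\|A_\nu y_0-(h_2-H_{21}y_0)\|\le C\|z\|.$$
If $\|y_0\|\le c'/2$, the first inequality bounds $\|z\|$ from below. Otherwise, given all the $\theta_j$, the vector $A_\nu y_0$ is Gaussian with covariance $(\sigma\|y_0\|/D)^2I$ in dimension at least $D^2/2$. With high probability its distance from the fixed vector $h_2-H_{21}y_0$ is at least $\sigma c'/4$, and the second inequality bounds $\|z\|$ from below.

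If $z=0$, then $y=y_0\ne0$ and $A_\nu y_0=h_2-H_{21}y_0$, an event of probability zero. The argument for $y$ is symmetric. $\square$

We next find the joint law of the answer $w$ and the unexplored part of $G_\nu$. Since $\widehat A_\nu$ is skew, $w$ lies in the open subset $\Omega$ of the ellipsoid $\langle w,Hw\rangle=\langle w,h\rangle$ on which $y\ne0$ and $z\ne0$.

For $w\in\Omega$, let $\mathcal N_w$ be the space of matrices $X:\mathcal Y_\nu\to\mathcal Z_\nu$ with $Xy=0$ and $X^\top z=0$. Let $\Pi_w$ project onto its orthogonal complement, in the Frobenius inner product. The matrices $A_\nu$ that produce the answer $w$ form an affine space $A_w+\mathcal N_w$, where $A_w\perp\mathcal N_w$. The unexplored part is $G_{\nu+1}=(I-\Pi_w)G_\nu\in\mathcal N_w$.

**Lemma 7.** *Let $B$ in (4.3) be any fixed matrix. With respect to surface measure on $\Omega$ and standard Gaussian measure on $\mathcal N_w$, the pair $(w,G_{\nu+1})$ has density*
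$$p_B(w,G')=\rho(w)\,\Delta_B(w,G')\exp\Big(-\frac{D^2}{2\sigma^2}\|A_w-\Pi_wB\|_F^2\Big).$$
*Here $\rho$ does not depend on $B$, and $\Delta_B(w,G')=\det(H+\widehat X)$ with $X=A_w+(I-\Pi_w)B+\frac\sigma DG'$.*

*Proof.* The derivative of $A_\nu\mapsto w$ is
$$\dot A\mapsto-(H+\widehat A_\nu)^{-1}(\dot Ay-\dot A^\top z).$$
The inner map $\dot A\mapsto\dot Ay-\dot A^\top z$ depends only on $w$. It has kernel $\mathcal N_w$ and range $w^\perp$. The restriction of $(H+\widehat A_\nu)^{-1}$ to $w^\perp$ multiplies volume by
$$\frac{\|(H+\widehat A_\nu)^\top w\|}{\|w\|\det(H+\widehat A_\nu)}=\frac{\|(H+H^\top)w-h\|}{\|w\|\det(H+\widehat A_\nu)}.$$
So the normal Jacobian of $A_\nu\mapsto w$ is a positive function of $w$ divided by $\det(H+\widehat A_\nu)$. Apply the coarea formula to the Gaussian density of $A_\nu$, and use
$$\|A_\nu-B\|_F^2=\|A_w-\Pi_wB\|_F^2+(\sigma/D)^2\|G_{\nu+1}\|_F^2.\qquad\square$$

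### 4.3. Contiguity

For laws indexed by $D$, write $\mathbb P\triangleleft\mathbb Q$ if every sequence of events whose $\mathbb Q$-probabilities tend to $0$ also has $\mathbb P$-probabilities tending to $0$. This is Le Cam's notion of contiguity [15]. It is transitive, and it is preserved by measurable maps. It holds whenever the ratio of the densities is bounded in $\mathbb P$-probability, because
$$\mathbb P(\mathcal E)\le\mathbb P(\text{ratio}>C)+C\,\mathbb Q(\mathcal E).$$

Fix a reduced algorithm for each $D$. Its *state* after $\nu$ steps consists of the $\nu$ answers, all the $\theta_j$, and the compression $G_\nu$ of $G$. Let $\mathbb P_\nu$ be the law of the state. By (4.2) and (4.3), each state is a function of the preceding one.

**Proposition 4.** *For $0\le\nu\le N$, there is a law $\mathbb Q_\nu$ with $\mathbb P_\nu\triangleleft\mathbb Q_\nu$ and the following property. Under $\mathbb Q_\nu$, given the answers and $\theta_1,\dots,\theta_{2\nu}$, the variables $(\theta_j)_{j>2\nu}$ and $G_\nu$ are independent, the $\theta_j$ have their original laws, and $G_\nu$ is standard Gaussian.*

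*Proof.* Take $\mathbb Q_0=\mathbb P_0$. Given $\mathbb Q_\nu$, let $k=2\nu$, and let $\mathbb P'$ be the law of the next state when the current state has law $\mathbb Q_\nu$. Then $\mathbb P_{\nu+1}\triangleleft\mathbb P'$. Under $\mathbb P'$, conditionally on the earlier answers and $\theta_1,\dots,\theta_k$, we are in the setting of section 4.2. We change the conditional density $p_B$ of $(w,G_{\nu+1})$ in two stages.

*Stage 1: removing the distant links.* Let $B^-=\sum_{j\le k+1}B_j$, which depends only on $\theta_1,\dots,\theta_{k+2}$. Let $\mathbb P''$ be obtained from $\mathbb P'$ by replacing $p_B$ with $p_{B^-}$. We claim that $p_B/p_{B^-}$ is bounded in $\mathbb P'$-probability.

The matrices in the determinants $\Delta_B$ and $\Delta_{B^-}$ differ by a matrix of bounded norm and of rank at most $2n+2$. By (4.1), $\Delta_B/\Delta_{B^-}$ is bounded by a constant.

For the exponential factor, put $\Gamma=A_\nu-B^-$. Since $A_w=\Pi_wA_\nu$,
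$$\|A_w-\Pi_wB^-\|_F^2-\|A_w-\Pi_wB\|_F^2\le2\sum_{j\ge k+2}\langle\Gamma,\Pi_wB_j\rangle.$$
It suffices to show that each term on the right is $O_P(D^{-2})$. The explicit form of $\Pi_w$ gives
$$\frac1\Lambda\langle\Gamma,\Pi_wB_j\rangle=\frac{\alpha_j\langle f_j,\Gamma y\rangle}{\|y\|^2}+\frac{\beta_j\langle u_j,\Gamma^\top z\rangle}{\|z\|^2}-\frac{\alpha_j\beta_j\langle z,\Gamma y\rangle}{\|y\|^2\|z\|^2}.\tag{4.5}$$
Here $\alpha_j$ and $\beta_j$ are $O_P(D^{-1})$ by Lemma 5. The denominators are bounded away from zero by Lemma 6, and $\langle z,\Gamma y\rangle=O_P(1)$. Finally, (4.2) gives
$$\langle f_j,\Gamma y\rangle=\langle f_j,h-Hw\rangle-\Lambda\sum_{i\le k+1}\alpha_i\langle f_j,f_i\rangle,$$
$$\langle u_j,\Gamma^\top z\rangle=-\langle u_j,h-Hw\rangle-\Lambda\sum_{i\le k+1}\beta_i\langle u_j,u_i\rangle.$$
Both are $O_P(D^{-1})$ by Lemmas 4 and 5. In the one term with $|i-j|=1$, we use $\alpha_{k+1}=O_P(D^{-1/2})$. Thus (4.5) is $O_P(D^{-2})$, and $\mathbb P'\triangleleft\mathbb P''$.

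*Stage 2: removing the determinant.* Let $\bar\Delta(w)$ be the mean of $\Delta_{B^-}(w,G')$ over standard Gaussian $G'\in\mathcal N_w$. Define $\mathbb Q_{\nu+1}$ by replacing $\Delta_{B^-}$ with $\bar\Delta$ in $p_{B^-}$. The result is still a probability density. It involves neither $G'$ nor $(\theta_j)_{j>k+2}$, so $\mathbb Q_{\nu+1}$ has the required property.

The gradient of $G'\mapsto\log\Delta_{B^-}(w,G')$ has norm at most $\frac{2\sigma}D\|(H+\widehat X)^{-1}\|_F$. This is bounded by a constant $C$, by (4.1) and because the dimension is $O(D^2)$. A $C$-Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\mathbb E\exp(2\phi)\le\exp(2\,\mathbb E\phi+2C^2)$ [8]. With Jensen's inequality, this gives
$$\mathbb E\,\Delta_{B^-}^2\le\exp(2C^2)\,\bar\Delta^2.$$
So the density ratio $\Delta_{B^-}/\bar\Delta$ has bounded mean under $\mathbb P''$, and $\mathbb P''\triangleleft\mathbb Q_{\nu+1}$. $\square$

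### 4.4. The lower bound

**Theorem 1.** *Let $r\ge6$, $N\ge1$, $\kappa\ge1$, and*
$$0<\varepsilon\le\frac18\exp\Big(-\frac{8N}{\sqrt{r-5}}\Big).$$
*Let $\mathcal L$ be the random subspace (3.7) for the $T$-algebra $\mathfrak A(r,D)$, with $n=2N$. Consider all randomized $\kappa$-conditioned Newton algorithms that pose at most $N$ systems. The supremum of their probabilities of returning an $\varepsilon$-solution tends to $0$ as $D\to\infty$.*

*Proof.* By conditioning on the seed, it suffices to treat an arbitrary sequence of deterministic algorithms, one for each $D$. By Lemma 3, with high probability the output agrees with a function $\hat x$ of the $N$ answers of a reduced algorithm. Let $\mathcal E$ be the event that
$$\|\hat x\|\le2r\quad\text{and}\quad\langle\hat x,u_n\rangle\ge1/(20\Lambda).$$
Under $\mathbb Q_N$, the vector $u_n=\theta_{2N+1}$ is uniform on the unit sphere of $\mathcal Y$ and independent of the answers. Chebyshev's inequality gives $\mathbb Q_N(\mathcal E)=O(D^{-2})$. By Proposition 4, $\mathbb P_N(\mathcal E)\to0$.

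By (3.5), $\varepsilon r\le7\gamma/8$. Proposition 3 therefore shows that, with high probability, $\hat x$ is not an $\varepsilon$-solution unless $\mathcal E$ occurs. $\square$

Let $N(r,\varepsilon,\kappa)$ be the least $N$ with the following property. For each $T$-algebra of rank $r$, some randomized $\kappa$-conditioned Newton algorithm poses at most $N$ systems and, for every $\mathcal L$, returns an $\varepsilon$-solution with probability at least $2/3$.

**Theorem 2.** *For $r\ge6$, $0<\varepsilon\le1/16$, and every finite $\kappa\ge C_0r^4\varepsilon^{-2}$,*
$$\frac{\sqrt{r-5}}8\log\frac1{8\varepsilon}<N(r,\varepsilon,\kappa)\le C_1\sqrt r\log\frac1\varepsilon,$$
*where $C_1$ is an absolute constant. In particular, $N(r,\varepsilon,\kappa)=\Theta(\sqrt r\log(1/\varepsilon))$ throughout this range.*

*Proof.* The upper bound is Proposition 1. At least one system is needed, since no point is an $\varepsilon$-solution for both $\mathcal L=\{0\}$ and $\mathcal L=\mathfrak H$. Theorem 1 then gives the lower bound. Finally, $\log(1/(8\varepsilon))\ge\frac14\log(1/\varepsilon)$ when $\varepsilon\le1/16$. $\square$

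*Remark 1.* Exact feasibility of the output is not essential. Suppose that $\hat x\in\operatorname{cl}\mathcal K$ is within distance $\delta$ of $e+\mathcal L$. One more system, with $M=I$, gives its projection $x'$ onto $e+\mathcal L$. By (2.2), $(x'+\delta e)/(1+\delta)$ is feasible, and its trace is at most $\operatorname{tr}\hat x+2\delta r$.

*Remark 2.* The bound on the condition number can be exchanged for a bound on the precision. Suppose that any $M\ne0$ with $\langle b,Mb\rangle\ge0$ is allowed, but that systems are solved only up to a relative backward error $\delta>0$ in $M$, with $\delta$ independent of the dimension. The exact solution for $M+\delta\|M\|I$ is then an admissible answer, and this operator is $(1+1/\delta)$-conditioned. So Theorem 1 holds in that model for every $\delta>0$.

*Remark 3.* Some lower limit on $r$ is necessary. In rank two, $\operatorname{cl}\mathcal K=\{x:\|x\|\le\operatorname{tr}x\}$. An optimal solution then lies on the line through $e$ in the direction of the projection of $e$ onto $\mathcal L$, so one system suffices.

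## 5. Conclusion

For $r\ge6$, the number of Newton systems needed to solve homogeneous cone programs of rank $r$ to accuracy $\varepsilon\le1/16$ has order $\sqrt r\log(1/\varepsilon)$, in the worst case over all dimensions. Among algorithms whose systems are positive definite with dimension-free condition bounds, neither randomization nor a different choice of barrier, direction, or neighborhood improves this order.

Two restrictions remain to be studied.

1. The proof is asymptotic in the dimension and gives no useful estimate of how large $D$ must be. It therefore gives no bound for randomized algorithms on the positive semidefinite cone, and it does not exclude better bounds that depend on the dimension.
2. The proof does not cover exact solutions of indefinite systems, or of systems whose condition numbers may grow freely with the dimension. Definiteness is used in (4.4) to prevent a single system from amplifying a distant link. We do not know whether this assumption, or the condition bound, can be removed with a different family of problems.
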